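# Limits of Control while Switching Actuators: Sharp Dwell Times and Regret per Switch

Claude

*Autonomous unpublished manuscript*

**Abstract**—An over-actuated plant can be destabilized by passing control between subsets of actuators too often, even if each subset regulates it well. This paper determines the worst-case minimum dwell time in the Linear Quadratic (LQ) setting, up to absolute constants. We consider discrete-time plants of any dimension in which every mode in use is controllable, has normalized optimal average cost at most $\nu$, and has system matrices of norm at most $\vartheta$, where $\vartheta$ exceeds an absolute constant. If the controller knows the switching schedule, the critical dwell time is of order $\min\{\nu,(\nu^2\log\vartheta)^{1/3}\}$. If it sees only the present and past modes, the critical dwell time is of order $\nu$. The lower bounds hold for every controller, even one that knows the plant. They use two modes in the first case and $O(\nu)$ modes in the second. For dwell times $\tau$ between the two thresholds and $\vartheta\ge\nu$, the worst-case regret per switch under a known schedule is $\vartheta^{\Theta(\nu/\tau)}$.

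## I. Introduction

Redundant actuators let a plant operate in several modes, each using a subset of them. In a Time-Triggered Protocol (TTP), the sequence of modes is fixed beforehand. In Fault Tolerant Control (FTC) and Moving Target Defense (MTD), the next mode may be unknown until it becomes active. In all three, a designer needs to know how often a switch can be tolerated and what it costs.

Chekan and Langbort [1] study these questions for an unknown plant, assuming bounds $\nu$ on the optimal cost and $\vartheta$ on the system matrices of each mode. They obtain regret $\tilde O(n_s\sqrt T)$ over $T$ steps and $n_s$ epochs, subject to a minimum dwell time. Their stability parameters give a dwell time of order $\nu\log\nu$, although the formula printed in their Theorem 4 is of order $\sqrt\nu\log\nu$. The later designs [2], [3] use eigenvalue ratios of Riccati matrices and guarantee $O(\nu\log\nu)$ on this class. All follow the classical approach [4] of waiting until decay within a mode offsets the growth caused by a switch. Deadbeat control removes the logarithm, since the state dimension is at most $\nu$.

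None of these dwell-time arguments uses the fact that all modes share one state matrix. We show that this fact changes the exponent when the schedule is known, and does not change it otherwise. For fixed, sufficiently large $\vartheta$, the critical dwell time is $\Theta(\nu^{2/3})$ with a known schedule and $\Theta(\nu)$ without one. We also show that dwell times $\tau$ well below $\nu$ can force a regret per switch exponential in $\nu/\tau$.

Related work computes dwell times for a given system through matrix inequalities [5], decides controllability along all switching paths [6], and synthesizes controllers with a finite preview of the modes [7]. To our knowledge, neither a sufficient dwell time of order $o(\nu)$ nor lower bounds of the above kind were known for actuator switching. Our proofs borrow several standard tools: duality between control and observation, an averaging identity from semigroup theory, regularized Gram determinants as in [8], and annihilating polynomials, which are used for prediction in [9]. The passage to an estimated model follows the perturbation arguments of [10], [11].

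Section II states the problem and Section III collects two tools. Section IV constructs a two-mode plant that is hard to control. Section V gives the stability and regret results for known schedules, Section VI treats schedules revealed online, and Section VII concludes. The longer proofs are in Appendix I and the routine ones in Appendix II.

## II. Problem Statement

We write $|x|$ for the Euclidean norm, and $\|X\|$, $\|X\|_F$, $\|X\|_*$ for the operator, Frobenius and nuclear norms. The $j$th exterior power of $X$ is $\wedge^jX$, so $\|\wedge^jX\|$ is the product of the $j$ largest singular values. A polynomial $h$ is identified with its coefficient vector, whose $\ell_1$ norm is $|h|_1$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\vartheta_0$ is a sufficiently large absolute constant. We always take $\nu,\vartheta\ge2$.

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. A mode $i$ selects a submatrix $B^i$ of columns of $B$, and $\mathcal M$ is the family of modes in use. A schedule $\sigma:\{0,1,\dots\}\to\mathcal M$ gives
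$$x_{t+1}=Ax_t+B^{\sigma(t)}u_t+\omega_{t+1},\qquad c_t=|x_t|^2+|u_t|^2 ,\tag{1}$$
with $x_0=0$ unless stated otherwise. An *epoch* is a maximal interval on which $\sigma$ is constant. The schedule has *dwell time* $\tau$ if every epoch lasts at least $\tau$ steps. With $J_i$ the optimal average cost of mode $i$, the regret, as in [1], is
$$R_T=\sum_{t<T}\big(\mathbb E c_t-J_{\sigma(t)}\big).$$
The number of epochs meeting $[0,T)$ is $n_s$.

**Assumption 1.** The $\omega_t$ are independent $\mathcal N(0,I)$ vectors.

**Assumption 2.** For each $i\in\mathcal M$, the pair $(A,B^i)$ is controllable, $\|[A\;\,B^i]\|\le\vartheta$, and $J_i\le\nu$.

Let $\mathcal P(\nu,\vartheta)$ be the class of all such plants, with $n$, $m$ and $\mathcal M$ unrestricted. We impose Assumption 2 on the modes in use, whereas [1] states it for all controllable subsets of columns. The dwell-time argument there involves only the modes in use.

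The identity weights in (1) lose nothing for questions of stability. If $Q,R\succeq\alpha_0I$, the noise covariance is $\sigma_\omega^2I$ and the optimal costs are at most $\bar\nu$, then $J_i\le\bar\nu/(\alpha_0\sigma_\omega^2)$. This ratio is $\kappa^2/2$ in the notation of [1].

A controller may be nonlinear and randomized, may use all past and present states, and has no input constraint. It knows the plant unless stated otherwise. It has *preview* if it knows all of $\sigma$. It is *online* if at time $t$ it knows only $\sigma(0),\dots,\sigma(t)$.

**Definition 1.** The critical dwell time $\tau_{\rm pre}(\nu,\vartheta)$ is the least integer $\tau\ge1$ such that every plant in $\mathcal P(\nu,\vartheta)$ has a controller with preview satisfying
$$\sup_\sigma\sup_t\mathbb E|x_t|^2<\infty,$$
where $\sigma$ ranges over schedules with dwell time $\tau$. Define $\tau_{\rm on}(\nu,\vartheta)$ in the same way for online controllers.

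## III. Preliminaries

### A. $\nu$-stable matrices

Let $K^i$, $P^i$ and $L_i=A+B^iK^i$ be the optimal gain, Riccati matrix and closed loop of mode $i$. Then
$$J_i=\operatorname{Tr}P^i=\sum_{t\ge0}\big(\|L_i^t\|_F^2+\|K^iL_i^t\|_F^2\big).\tag{2}$$

**Definition 2.** A square matrix $N$ is *$\nu$-stable* if $\sum_{t\ge0}\|N^t\|_F^2\le\nu$.

By (2), each $L_i^\top$ is $\nu$-stable, $\|K^i\|\le\sqrt\nu$, and $n\le\nu$.

**Lemma 1.** If $N$ is $\nu$-stable, then

- (a) $\|N^t\|\le\sqrt\nu$ and $\|N^t\|\le\|N^t\|_*\le\nu/(t+1)$;
- (b) $\sum_t\|N^t\|\le3\nu$, and hence $\|(zI-N)^{-1}\|\le3\nu$ for $|z|\ge1$;
- (c) $\|\wedge^jN^t\|\le(e\sqrt\nu)^j\exp\!\big(-j^2t/(e\nu)\big)$.

### B. From adjoint trajectories to actuating modes

Both lower bounds begin with trajectories of a matrix $M$. The actuators are then chosen orthogonal to those trajectories.

**Lemma 2.** Let $M$ be a real or complex square matrix with $\|M\|\le\beta$, and let $\{v_i\}$ be finitely many vectors. Suppose that for each $i$:

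1. $v_i,Mv_i,\dots,M^\tau v_i$ are linearly independent;
2. some $\nu'$-stable $N_i$ with $\|N_i\|\le\beta$ agrees with $M$ on $V_i=\operatorname{span}\{v_i,\dots,M^{\tau-1}v_i\}$.

Set $A=M^*$ and $B^i=\beta U_i$, where the columns of $U_i$ are an orthonormal basis of $V_i^\perp$, and let $B$ concatenate the $B^i$. In the complex case, identify $\mathbb C$ with $\mathbb R^2$. This plant belongs to $\mathcal P(10\nu',2\beta)$. If mode $i$ is active on $[t,t+\tau)$, then for any inputs
$$v_i^*x_{t+\tau}=(M^\tau v_i)^*x_t+\sum_{j=0}^{\tau-1}(M^jv_i)^*\omega_{t+\tau-j}.\tag{3}$$

Lemmas 1 and 2 are proved in Appendix II.

## IV. Timer-Based Construction

### A. Overview

Under the matrix $M$ below, a pulse circulates in a slowly decaying loop of length $k$. A second pulse serves as a timer. It fades along a long line and then regrows along a line of length $k$. On arrival, it cancels the circulating pulse and starts a larger one in a second copy of the structure.

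The regrowth alone would give a mode a cost exponential in $k$. We avoid this by placing the regrowth in the first $k$ steps of the adjoint trajectory of an epoch. During those steps the circulating pulse visits $k$ orthogonal positions, and we pair each position with one stage of the timer. The paired vectors have comparable norms, so the amplification does not enter the cost of either mode.

### B. Main steps of the construction

Fix integers $1\le k<\tau$ and reals $\theta\ge2$, $0<\mu<1$. Put $\ell=\tau-k$ and $\lambda=2^{-1/\tau}$. For $i\in\{1,2\}$, let $i'$ be the other index.

*1) The shared matrix.* Take an orthonormal basis consisting, for $i=1,2$, of $a^i_j$ ($j\in\mathbb Z/k\mathbb Z$), $e^i_j$ ($0\le j<\ell$) and $f^i_j$ ($0\le j<k$). Its size is at most $4\tau$. Define
$$Ma^i_j=\lambda a^i_{j+1},\qquad Me^i_j=\lambda\mu\, e^i_{j+1},\qquad Mf^i_j=\lambda\theta f^i_{j+1},$$
with the conventions
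$$e^i_\ell=f^i_0,\qquad f^i_k=4(a^{i'}_0+e^{i'}_0)-a^i_\tau .$$
Apart from two columns of norm at most $\sqrt{33}\,\theta$, the matrix $M$ is a weighted partial permutation with weights at most $\theta$. Thus $\|M\|\le10\theta$.

*2) The trajectories.* For $0\le j\le k$, let $g^i_j=a^i_{\ell+j}+\theta^{j-k}f^i_j$, and put $v_i=g^i_0$. Then
$$M^jv_i=\lambda^jg^i_j\quad(0\le j\le k),\qquad M^{k+j}v_i=4\lambda^{k+j}\big(a^{i'}_j+\mu^je^{i'}_j\big)\quad(0\le j\le\ell).$$
In particular,
$$M^\tau v_i=2v_{i'}-2(\theta^{-k}-\mu^\ell)f^{i'}_0.\tag{4}$$
Each of $v_i,\dots,M^\tau v_i$ involves a timer coordinate ($e$ or $f$) absent from the others. Hence they are independent.

*3) The closed loops.* Let $N_i=M\Pi_i$, where $\Pi_i$ is the orthogonal projection onto the span of the orthogonal family
$$\{g^i_j\}_{j<k}\cup\{a^{i'}_j\}_j\cup\{e^{i'}_j\}_{j<\ell}.$$
This span contains $V_i$, so $N_i=M$ on $V_i$. Since $N_if^{i'}_0=0$,
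$$|N_i^tg^i_j|\le4\sqrt2\,\lambda^t,\qquad |N_i^ta^{i'}_j|=\lambda^t,\qquad |N_i^te^{i'}_j|\le\mu^t .$$
Using $|g^i_j|\ge1$, we obtain
$$\sum_t\|N_i^t\|_F^2\le4\tau+\frac{33k}{1-\lambda^2}+\frac{\ell}{1-\mu^2}\le C\Big(k\tau+\frac{\tau}{1-\mu^2}\Big).\tag{5}$$

**Theorem 1.** There is a two-mode plant in $\mathcal P\big(C(k\tau+\tau/(1-\mu^2)),\,20\theta\big)$, with $\|[A\;\,B]\|\le20\theta$, having the following property. Let the modes alternate every $\tau$ steps, and put $y_j=v_{\sigma(j\tau)}^\top x_{(j+1)\tau}$ and $y_{-1}=0$. Under every controller,
$$y_j=2y_{j-1}-2(\theta^{-k}-\mu^{\tau-k})\xi_j+\eta_j,\qquad y_j^2\le2|x_{(j+1)\tau}|^2.\tag{6}$$
Here $\xi_j$ is a coordinate of $x_{j\tau}$, and $\eta_j$ is a fixed linear function of $\omega_{j\tau+1},\dots,\omega_{(j+1)\tau}$ with variance at least one.

*Proof.* Apply Lemma 2 with $\beta=10\theta$ and (5), and substitute (4) into (3). Note that $1\le|v_i|^2\le2$ and $\|[A\;\,B]\|\le\sqrt3\,\beta$. ∎

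Since $\|[A\;\,B]\|\le20\theta$, the mode containing all actuators, which [1] uses for warm-up, can be added to this plant without leaving the class.

## V. Performance Analysis

### A. Stability Analysis

Given a schedule and a horizon $T$, write $B_t=B^{\sigma(t)}$. The *Riccati controller* is $u_t=K_tx_t$, where $P_T=0$ and
$$\begin{aligned}K_t&=-(I+B_t^\top P_{t+1}B_t)^{-1}B_t^\top P_{t+1}A,\\ P_t&=I+K_t^\top K_t+(A+B_tK_t)^\top P_{t+1}(A+B_tK_t).\end{aligned}\tag{7}$$
The next theorem limits what any construction can achieve.

**Theorem 2.** There is an absolute constant $C_0$ such that, if
$$\tau\ge\min\{\nu,\;C_0(\nu^2\log\vartheta)^{1/3}\},\tag{8}$$
then for every plant in $\mathcal P(\nu,\vartheta)$, every schedule with dwell time $\tau$ and all $t\le T$,
$$P_t\preceq HI,\qquad H=(\nu\vartheta)^{C\lceil\nu/\tau\rceil}.$$

The proof, in Appendix I, compares two scales. By Lemma 1(a), only about $\nu/\tau$ directions survive an epoch. Because $A$ is shared, an adjoint trajectory keeps following the previous mode for about $\tau^2/(\nu\log\vartheta)$ steps after a switch. When the second scale exceeds the first, the trajectory obeys a short recurrence that persists across switches, and this forces it to decay.

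**Theorem 3.** For $\nu\ge2$ and $\vartheta\ge\vartheta_0$,
$$c\min\{\nu,(\nu^2\log\vartheta)^{1/3}\}\le\tau_{\rm pre}(\nu,\vartheta)\le C\min\{\nu,(\nu^2\log\vartheta)^{1/3}\}.$$
The lower bound holds with two modes and a periodic schedule.

*Proof.* Assume (8). As $T\to\infty$, the $P_t$ increase to limits that satisfy the recursion (7) and $I\preceq P_t\preceq HI$. Under the limiting gains,
$$\mathbb E\,x_{t+1}^\top P_{t+1}x_{t+1}\le(1-1/H)\,\mathbb E\,x_t^\top P_tx_t+nH.\tag{9}$$
Thus $\mathbb E|x_t|^2\le\nu H^2$, which proves the upper bound.

For the lower bound, let $\tau\ge2$ and apply Theorem 1 with
$$\theta=\vartheta/20,\qquad k=\big\lceil\sqrt{\tau/\log\theta}\,\big\rceil<\tau,\qquad \mu=\theta^{-k/(\tau-k)}.$$
Since $1/(1-\mu^2)\le1+\tau/(2k\log\theta)$, each mode costs at most $C(\tau+\tau^{3/2}/\sqrt{\log\theta})$. This is at most $\nu$ when $\tau\le c\min\{\nu,(\nu^2\log\vartheta)^{1/3}\}$. Equation (6) becomes $y_j=2y_{j-1}+\eta_j$, so $y_j$ is Gaussian with variance at least $4^j$ under every controller. If no integer $\tau\ge2$ lies in this range, use $\tau_{\rm pre}\ge1$. ∎

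*Remark 1.* A dwell time of order $\sqrt\nu\log\nu$ is therefore insufficient for any controller. With $\kappa^*$ taken over the modes in use, the value $\gamma^*=1/(2\kappa^*)$ in [1, Theorem 4] cannot be correct. It appears to be a misprint for $1/(2\kappa^{*2})$, the value in [1, Theorem 3].

*Remark 2.* The exponent $2/3$ requires a shared state matrix. In Section IV, take $k=1$, $\mu=1/2$ and $\theta=2^{\tau-1}$, but give mode $i$ the pair $(N_i^\top,U_i)$. Then $\|N_i\|\le1+4\sqrt2$, and the cost is $O(\tau)$ by (5). Controllability and (3) persist because $N_i^jv_i=M^jv_i$ for $j\le\tau$. So mode-dependent state matrices of bounded norm can require a dwell time of order $\nu$ even with preview.

### B. Regret Bound Analysis

**Theorem 4.**

- (a) Under the hypotheses of Theorem 2, the Riccati controller satisfies $R_T\le\nu Hn_s$.
- (b) Let $\vartheta\ge\vartheta_0$ and $\sqrt\nu\le\tau\le c\nu$. There is a two-mode plant in $\mathcal P(\nu,\vartheta)$ such that, when the modes alternate every $\tau$ steps, for all sufficiently large $n_s$ and $T=n_s\tau$, every controller satisfies
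$$R_T\ge\big(\vartheta^{c\nu/\tau}-\nu\tau\big)n_s .$$

The proof is in Appendix I. Suppose $\vartheta\ge\max\{\nu,\vartheta_0\}$ and $C_0(\nu^2\log\vartheta)^{1/3}\le\tau\le c\nu$ with $c$ small enough. Then $\nu\tau\le\vartheta^2$, and the two parts show that the worst-case regret per switch is $\vartheta^{\Theta(\nu/\tau)}$.

The lower bounds apply to learning algorithms, which have less information. The upper bound tolerates an estimated model.

**Corollary 1.** Under the hypotheses of Theorem 2, let $\hat A,\hat B$ be fixed with $\|[\hat A-A\;\;\hat B-B]\|\le\varepsilon\le H^{-C}$. From any fixed $x_0$, the Riccati controller computed from $(\hat A,\hat B)$ satisfies
$$R_T\le2H|x_0|^2+\nu Hn_s+H^C\varepsilon^2T.$$

Suppose that, as in [1], a stabilizing gain is given and all actuators are available for a warm-up. A warm-up of length $\sqrt T$ yields $\varepsilon^2=\tilde O(T^{-1/2})$ with high probability [12]. On that event, Corollary 1 replaces $n_s\sqrt T$ by $\tilde O(\sqrt T)+O(n_s)$, with constants depending on $H$. The term $\sqrt T$ is unavoidable in general, even without switching [11].

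## VI. Schedules Revealed Online: The MTD and FTC Scenarios

Without preview, a shared state matrix no longer reduces the worst-case dwell time.

**Theorem 5.** For $\nu\ge2$ and $\vartheta\ge\vartheta_0$,
$$c\nu\le\tau_{\rm on}(\nu,\vartheta)\le\lceil\nu\rceil .$$
The upper bound is attained by the gains $K^{\sigma(t)}$. The lower bound uses $O(\nu)$ modes and a Markov schedule that is independent of the noise and whose law is known to the controller.

The proof is in Appendix I. In Section IV, the functional $v_i$ that one mode cannot influence had to be reproduced by a single successor. Here it only has to be a combination, with small coefficients, of the functionals of several possible successors. This lets a two-dimensional slow component replace the loop of length $k$.

Two restrictions apply. First, actuators return to service in this example, so it does not model permanent faults. Second, the mode containing all actuators is not in $\mathcal M$. It can be added when $\vartheta\ge C\sqrt\nu$, and for $\vartheta$ polynomial in $\nu$ the two thresholds remain polynomially separated.

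## VII. Summary and Conclusion

We determined the critical dwell time for actuator switching under bounds on the cost and norm of each mode. It is of order $\min\{\nu,(\nu^2\log\vartheta)^{1/3}\}$ with a known schedule and of order $\nu$ without one. Between these thresholds preview makes stabilization possible, but the regret per switch can be exponential in $\nu/\tau$. The online threshold for a bounded number of modes remains open.

## Appendix I. Further Analysis

### A. Technical Lemmas

For a real matrix $W$ with columns $w_0,\dots,w_{d-1}$ and $\delta>0$, let $\mathcal D_\delta(W)=\det(I+\delta^{-2}W^\top W)$. The following facts are proved in Appendix II.

**Lemma 3.**

- (a) $\mathcal D_\delta(W)=\sum_{j=0}^d\delta^{-2j}\|\wedge^jW\|_F^2$. Moreover, $\|\wedge^jW\|_F^2\le\binom dj\max_i|w_i|^{2j}$ and $\|\wedge^j(XW)\|_F\le\|\wedge^jX\|\,\|\wedge^jW\|_F$.
- (b) Some real monic polynomial $h$ of degree less than $d$ satisfies $|h|^2+\delta^{-2}|Wh|^2\le\mathcal D_\delta(W)^{1/d}$.
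- (c) $\mathcal D_\delta(W')\le(1+\|W'-W\|/\delta)^{2d}\,\mathcal D_\delta(W)$.

For the rest of this subsection, assume $C_0(\nu^2\log\vartheta)^{1/3}\le\tau<\nu$. All matrices are real and $\|M\|\le\vartheta$. Put
$$k=\lceil\nu/\tau\rceil,\qquad r=8k,\qquad\Gamma=\nu(2\vartheta)^r,\qquad G=(8\nu\vartheta)^r\ge\Gamma .$$
We have $2\le k\le2\nu/\tau$. The ratio $\tau^2/\nu$ is at least $\frac12C_0^3k\log\vartheta$, and it is also at least $C_0^2(\log2)^{2/3}\nu^{1/3}$. Since $\log\Gamma\le3\nu^{1/3}+16k\log\vartheta$, a large absolute $C_0$ ensures
$$\tau\ge\tau^2/\nu\ge2160\log\Gamma\ge2160\,r.\tag{10}$$

The next lemma says that a sequence which has followed both $M$ and $N$ for nearly an epoch keeps following $N$ for $r$ more steps.

**Lemma 4.** Let $N$ be $\nu$-stable and $\tau\le b<2\tau$. Suppose that $|z_{t+1}-Mz_t|\le\epsilon$ for $0\le t<b$, and $|z_{t+1}-Nz_t|\le\epsilon$ for $0\le t<b-r$. Then
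$$|z_b-N^bz_0|\le\tfrac18\max\{|z_0|,\Gamma^{30}\epsilon\}.$$

*Proof.* After scaling and enlarging $\epsilon$, we may assume $|z_0|\le1$ and $\epsilon=\Gamma^{-30}$, and must prove the bound $1/8$. Put $s=b-r$ and $d=\lfloor s/2\rfloor$, so that $\tau/3\le d\le\nu$. Let $\Delta_t=(M-N)N^tz_0$.

By Lemma 1(b), $|z_t-N^tz_0|\le3\nu\epsilon$ for $t\le s$. Also $|(M-N)z_t|\le2\epsilon$ for $t<s$, and $2+3\nu\|M-N\|\le\Gamma^2$. Hence
$$|\Delta_t|\le\Gamma^2\epsilon\quad(t<s),\qquad\sum_{t\ge0}|\Delta_t|\le\Gamma^2.\tag{11}$$

*An approximate annihilator.* Let $W=N^d[z_0,Nz_0,\dots,N^{d-1}z_0]$ and $\Lambda=\log(1/\epsilon)$. Lemmas 1(c) and 3(a), with $e^2\nu^2d\le1/\epsilon$, give
$$\mathcal D_\epsilon(W)\le\sum_{j=0}^d\exp\Big(3j\Lambda-\frac{2j^2d}{e\nu}\Big)\le(d+1)\exp\Big(\frac{4\nu\Lambda^2}{d}\Big).$$
By (10), $d^2\ge8\nu\Lambda$, so $\mathcal D_\epsilon(W)^{1/d}\le2e^{\Lambda/2}\le1/\epsilon$. Lemma 3(b) provides a monic $g$ of degree $d'<d$ with
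$$|g|\le\epsilon^{-1/2},\qquad|g(N)N^dz_0|\le\epsilon^{1/2}.$$

*Extrapolation.* Let $Y(w)=\sum_{j\ge0}\Delta_{s+j}w^j$, which is analytic near the closed unit disc, and let $\tilde g(w)=w^{d'}g(1/w)$. The coefficient of $w^j$ in $\tilde gY$ is obtained from
$$\sum_ig_i\Delta_{s+j-d'+i}=(M-N)N^{s+j-d'-d}\,g(N)N^dz_0$$
by omitting the terms with index below $s$. The norms of the full sums total at most $\Gamma^2\epsilon^{1/2}$ over all $j$. Omissions occur only for $j<d'$, and by (11) they total at most $d\,|g|_1\Gamma^2\epsilon$. Therefore, on the unit circle,
$$|\tilde gY|\le(1+d^{3/2})\Gamma^2\epsilon^{1/2}\le\Gamma^{-11}.$$

Since $\tilde g(0)=1$, Jensen's formula shows that $\log|\tilde g|$ has nonnegative mean on the circle. Thus $\log(|Y|/\Gamma^2)$ has mean at most $-13\log\Gamma$ there. This function is subharmonic, and it is nonpositive by (11). The Poisson kernel at radius $1/2$ is at least $1/3$, so $|Y(w)|\le\Gamma^{2-13/3}\le\Gamma^{-2}$ for $|w|=1/2$. Cauchy's estimate gives $|\Delta_{s+j}|\le2^j\Gamma^{-2}$.

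Finally, $z_{t+1}-N^{t+1}z_0$ differs from $M(z_t-N^tz_0)+\Delta_t$ by at most $\epsilon$. Iterating from $s$ to $b$ and using $\vartheta\ge2$,
$$|z_b-N^bz_0|\le\vartheta^r(3\nu+r)\epsilon+r\vartheta^r\Gamma^{-2}\le2/\Gamma\le1/8.\qquad∎$$

**Proposition 1.** Partition $\mathbb Z$ into intervals, called blocks, with lengths in $[\tau,2\tau)$. Let $N_t$ be $\nu$-stable and constant on each block. Suppose that $p_t=0$ for $t\le0$ and, for some $\epsilon>0$ and all $t<T$,
$$|p_{t+1}-Mp_t|\le\epsilon,\qquad|p_{t+1}-N_tp_t|\le\epsilon.$$
Then $|p_t|\le G^{43}\epsilon$ for all $t\le T$.

*Proof.* Scale so that $\epsilon=G^{-43}$, and put $\delta=G^{-12}$. Suppose that $t^*\le T$ is the first time with $|p_{t^*}|>1$. Let $W_t=[p_t,\dots,p_{t+r-1}]$. Call a block endpoint $b$ *admissible* if $b+r\le t^*$.

Let $[a,b)$ be a block with $b$ admissible, and let $h\in\mathbb R^r$. Lemma 4 applies to $z_t=W_{a+t}h$ with error $\sqrt r\,|h|\epsilon$. It gives
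$$|W_bh-N_a^{b-a}W_ah|\le\tfrac18\max\{|W_ah|,\delta|h|\}.\tag{12}$$

*Step 1: the windows are nearly singular.* By (12), the linear map sending $(W_ah,\delta h)$ to $W_bh-N_a^{b-a}W_ah$ has norm at most $1/8$. Extend it by zero on the orthogonal complement of its domain. This gives $E,E'$ of norm at most $1/8$ with
$$W_b=W'+\delta E',\qquad W'=(N_a^{b-a}+E)W_a.$$

Expand $\mathcal D_\delta(W')$ by Lemma 3(a). The columns of $W'$ have norm at most $2$, so the terms with $j\le r/2$ total at most $(4/\delta)^r$.

For $j>r/2=4k$, Lemma 1(a) shows that the $j$ largest singular values of $N_a^{b-a}+E$ sum to at most $k+j/8\le3j/8$. Their product is then at most $(3/8)^j$. So these terms total at most $(3/8)^r\mathcal D_\delta(W_a)$. By Lemma 3(c),
$$\mathcal D_\delta(W_b)\le(9/8)^{2r}\,\mathcal D_\delta(W')\le(6/\delta)^r+\tfrac12\mathcal D_\delta(W_a).$$
Far in the past $W_a=0$. By induction, at every admissible endpoint,
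$$\mathcal D_\delta(W_b)\le2(6/\delta)^r\le(9/\delta)^r.\tag{13}$$

*Step 2: a short recurrence.* Now fix an endpoint $a$ with $4\nu\le t^*-a<6\nu$. It is admissible. Put $N=N_a$ and $\rho_t=p_t-N^{t-a}p_a$ for $t\ge a$. By Lemma 1(b),
$$|\rho_t|\le3\nu\epsilon\qquad(a\le t\le a+r).\tag{14}$$
By (13) and Lemma 3(b), some monic $h_0$ of degree less than $r$ has $|h_0|\le3\delta^{-1/2}$ and $|W_ah_0|\le3\delta^{1/2}$. With (14), this gives $|h_0(N)p_a|\le4\delta^{1/2}$.

Delete from $h_0$ the linear factors whose roots have modulus greater than one. The result $h$ is real and monic, has degree $d<r$, and satisfies $|h|_1\le2^r$. Lemma 1(b) gives
$$|h(N)p_a|\le4(3\nu)^r\delta^{1/2}\le\tfrac12G^{-5}.\tag{15}$$

*Step 3: the recurrence persists.* Let $z_t=\sum_{i=0}^dh_ip_{t+i}$ for $a\le t\le t^*-d$. By (14) and (15), $|z_a|\le G^{-5}$. For a block $[a',b')$ with $a'\ge a$ and $b'$ admissible, (12) gives
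$$|z_{b'}|\le(\sqrt\nu+1)\max\{|z_{a'}|,2^r\delta\}.$$
At most $6k\le r$ blocks fit in $[a,t^*]$. Hence $|z_{b'}|\le G^{-4}$ at every admissible endpoint $b'\ge a$.

For general $t$, let $[a',b')$ be the block starting at the last admissible endpoint $a'\le t$. Then $t<b'+r$. With errors at most $2^r\epsilon$ per step, $z$ follows $N_{a'}$ until time $\min\{t,b'-r\}$ and then follows $M$ for at most $2r$ steps. Therefore
$$|z_t|\le\vartheta^{2r}\big(\sqrt\nu\,G^{-4}+(3\nu+2r)2^r\epsilon\big)\le\tfrac12G^{-2}.$$

*Step 4: contradiction.* For $a\le t\le t^*-d$, Step 3 and (15) give
$$\Big|\sum_ih_i\rho_{t+i}\Big|=|z_t-N^{t-a}h(N)p_a|\le G^{-2}.$$
Set $\rho_t=0$ for $t<a$. By (14), the left side is also at most $G^{-2}$ for $t<a$.

Let $S$ be the unit delay and $\lambda_1,\dots,\lambda_d$ the roots of $h$. We have shown that $\prod_l(1-\lambda_lS)\rho$ is bounded by $G^{-2}$ up to time $t^*$, and it vanishes before time $a$. Since $|\lambda_l|\le1$, inverting one factor multiplies the supremum over $[a,t^*]$ by at most $6\nu+1$. Thus $|\rho_{t^*}|\le(6\nu+1)^rG^{-2}\le1/G$.

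Lemma 1(a) gives $|N^{t^*-a}p_a|\le1/4$. Hence $|p_{t^*}|<1$, a contradiction. ∎

### B. Stability Analysis

**Proof of Theorem 2.** First let $\tau\ge\nu$. Start the noiseless system from a unit vector at any time and apply the gains $K^{\sigma(t)}$. The rest of the current epoch costs at most $\nu$ and ends with $|x|^2\le\nu$. Each later epoch costs at most $\nu$ times its initial squared norm. By Lemma 1(a), it multiplies the norm by at most $\nu/(\nu+1)$. The total cost is therefore at most
$$\nu+\nu^2(\nu+1)\le2\nu^3,\tag{16}$$
and optimality gives $P_t\preceq2\nu^3I$.

Now let $\tau<\nu$. Fix $t_0<T$ and a unit vector $x_{t_0}$, and put $V=x_{t_0}^\top P_{t_0}x_{t_0}$. Along the optimal noiseless trajectory, $|x_t|,|u_t|\le\sqrt V$ for $t_0\le t<T$. The costates $\pi_t=P_tx_t$ satisfy $\pi_T=0$ and $u_t=-B_t^\top\pi_{t+1}$, as well as
$$\pi_t-A^\top\pi_{t+1}=x_t,\qquad\pi_t-L_{\sigma(t)}^\top\pi_{t+1}=x_t+(K^{\sigma(t)})^\top u_t.$$
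Both right sides have norm at most $\epsilon=2\sqrt{\nu V}$.

Reverse time by setting $p_s=\pi_{T-s}$, $M=A^\top$, and $N_s=L_{\sigma(T-s-1)}^\top$ for $0\le s<T-t_0$. Put $p_s=0$ for $s<0$, and extend $N_s$ as a constant beyond each end of its range. Every maximal interval of constancy then has length at least $\tau$, so it can be cut into blocks with lengths in $[\tau,2\tau)$. Proposition 1 gives
$$V=x_{t_0}^\top\pi_{t_0}\le2G^{43}\sqrt{\nu V}.$$
Thus $V\le4\nu G^{86}\le(\nu\vartheta)^{Ck}$. ∎

### C. Regret Bound Analysis

**Proof of Theorem 4.** (a) The expected total cost of the Riccati controller is $\sum_{t<T}\operatorname{Tr}P_{t+1}$. Let $t$ lie in an epoch of mode $i$ that ends, or is cut off by the horizon, at time $b$. Applying $K^i$ until $b$ is feasible, so
$$P_{t+1}\preceq P^i+(L_i^{b-t-1})^\top P_bL_i^{b-t-1}.$$
Hence $\operatorname{Tr}P_{t+1}-J_i\le H\|L_i^{b-t-1}\|_F^2$. By (2), this sums to at most $\nu H$ over the epoch.

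(b) Apply Theorem 1 with $\theta=\vartheta/20$, $k=\lfloor c_1\nu/\tau\rfloor$ and $\mu=1/Z$, where $Z=\theta^k$. For a small absolute $c_1<1$ and $\sqrt\nu\le\tau\le c_1\nu$, we have $1\le k<\tau$, the plant lies in $\mathcal P(\nu,\vartheta)$, and $Z\ge\vartheta^{c\nu/\tau}$.

We may assume the expected cost is finite. Put $Y_j=\mathbb Ey_j^2$ and $X_j=\mathbb E|x_{j\tau}|^2$. From (6) and the inequality $(\alpha-\beta)^2\ge\alpha^2/2-\beta^2$, for $0\le j<n_s$,
$$Y_j\ge1,\qquad Y_j\ge2Y_{j-1}+1-4X_j/Z^2,\qquad Y_{j-1}\le2X_j.$$

Let $q=\lceil2\log_2Z\rceil$. Suppose that $X_j\le Z^2/8$ for $j=j_0+1,\dots,j_0+q$, where $j_0\ge0$. Then $Y_{j_0+q-1}\ge2^{q-1}$, so $X_{j_0+q}\ge Z^2/4$, a contradiction. Thus any $q$ consecutive indices in $[1,n_s)$ include one with $X_j>Z^2/8$.

For $n_s\ge2q$, the total cost is therefore at least $n_sZ^2/(16q)$. This is at least $n_sZ$ when $\vartheta_0$ is large. Subtracting $\sum_tJ_{\sigma(t)}\le\nu\tau n_s$ finishes the proof. ∎

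### D. Schedules Revealed Online

**Proof of Theorem 5.** For $\tau\ge\nu$, (16) bounds the infinite-horizon cost matrices of the online gains $K^{\sigma(t)}$. Argument (9), applied to these matrices, proves the upper bound.

For the lower bound, let $q$ be a large integer and $\tau=100q$. It suffices to construct a plant in $\mathcal P(C\tau,C)$ that no online controller stabilizes at dwell time $\tau$. Bounded values of $\nu$ are covered by $\tau_{\rm on}\ge1$.

*Step 1: the shared matrix.* Put $\lambda=2^{-1/\tau}$, $\mu=2^{-1/400}$ and $\Omega=2^{q/2}=2^q\mu^{2\tau}$. Consider the integer intervals
$$I_-=[-\tau,0),\qquad I_0=[0,2q),\qquad I_+=[2q,2q+\tau).$$
Take a complex space with an orthogonal basis $\phi_s$ indexed by their union, with
$$|\phi_s|=\begin{cases}\mu^{-s},&s\le0,\\1,&0\le s\le q,\\2^{q-s},&q\le s\le2q,\\2^{-q}\mu^{2q-s},&s\ge2q.\end{cases}$$
Define $M\phi_s=\lambda\phi_{s-1}$ for $s>-\tau$, and $M\phi_{-\tau}=\lambda\Omega\,\phi_{2q+\tau-1}$. Then $\|M\|\le2$. For $s\in I_-\cup I_+$ with $s\ne2q$, we have $|M\phi_s|=\lambda\mu|\phi_s|$.

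There are $3\tau$ modes, given by
$$v_s=\tfrac14\phi_s\quad(s\in I_-),\qquad w_\zeta=\sum_{s\in I_0\cup I_+}(s+1)\zeta^s\phi_s\quad(\zeta^{2\tau}=1).$$
Their trajectories satisfy
$$M^\tau v_s=\frac\Omega8\,\phi_{s+\tau+2q},\qquad M^jw_\zeta=(\lambda\zeta)^j\sum_{s=-j}^{2q+\tau-1-j}(s+j+1)\zeta^s\phi_s\quad(0\le j\le\tau).\tag{17}$$
The vectors $M^jv_s$, $0\le j\le\tau$, occupy distinct coordinates. The vectors $M^jw_\zeta$ have distinct lowest indices. So the independence condition of Lemma 2 holds for every mode.

*Step 2: each mode costs $O(\tau)$.* Let $N_0$ vanish on $\phi_s$ for $s\in I_0\cup\{2q\}$ and equal $M$ on the other basis vectors. Then $\|N_0\|\le\lambda\mu$, so $N_0$ is $C\tau$-stable. It agrees with $M$ on $M^jv_s$ for $j<\tau$.

For the mode $w_\zeta$, consider the plane of vectors
$$y(a,b)=\sum_{s\in I_0}(a+bs)\zeta^s\phi_s,\qquad a,b\in\mathbb C.$$
Let $N_\zeta=N_0$ on its orthogonal complement, and set
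$$N_\zeta\, y(a,b)=M\big(y(a,b)+(a+2qb)\zeta^{2q}\phi_{2q}\big)=\lambda\zeta\,y(a+b,b)+\lambda a\,\phi_{-1}.$$
For $j<\tau$, (17) shows that the $I_0$ part of $M^jw_\zeta$ is some $y(a,b)$, and that its coefficient at $\phi_{2q}$ is $(a+2qb)\zeta^{2q}$. Thus $N_\zeta$ agrees with $M$ on these vectors.

All $\phi_s$ with $s\in I_0$ have norm at most one, with equality for $s\le q$. Hence $|y(a,b)|^2$ is within absolute constant factors of $q(|a|^2+q^2|b|^2)$. Moreover,
$$N_\zeta^j\,y(a,b)=(\lambda\zeta)^jy(a+jb,b)+\sum_{l<j}\lambda(\lambda\zeta)^l(a+lb)N_0^{j-1-l}\phi_{-1}.$$
This has norm at most $C(1+j/q)\lambda^j|y(a,b)|$. The plane therefore contributes $O(\tau)$ to $\sum_j\|N_\zeta^j\|_F^2$. Its complement is invariant, and each of its $O(\tau)$ directions contributes at most $1/(1-\mu^2)$. So $N_\zeta$ is $C\tau$-stable and $\|N_\zeta\|\le C$. Lemma 2 gives a plant in $\mathcal P(C\tau,C)$, with $\|B\|\le C\sqrt\tau$.

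*Step 3: each functional is a small combination of successors.* Write $\chi_\alpha$, $\alpha\in\mathcal M$, for the $3\tau$ vectors $v_s$ and $w_\zeta$. Define the subadditive gauge
$$[v]=\min\Big\{\sum_\beta|\gamma_\beta|:\ v=\sum_\beta\gamma_\beta M^\tau\chi_\beta\Big\}.$$
We claim that $[\chi_\alpha]\le1/2$ for all $\alpha$. By (17), $[\phi_s]\le8/\Omega$ for $s\in I_+$. Also, every $2\tau$-periodic function $\psi(s)=\sum_\zeta\hat\psi_\zeta\zeta^s$ satisfies
$$\Big[\sum_{s\in I_-\cup I_0}(s+\tau+1)\psi(s)\phi_s\Big]\le2\sum_\zeta|\hat\psi_\zeta|.\tag{18}$$
The indicator of one residue class has $\sum_\zeta|\hat\psi_\zeta|=1$. Hence $[\phi_s]\le2$ and $[v_s]\le1/2$ for $s\in I_-$.

Next define $\psi$ on $[-\tau,\tau)$ as follows. Let $\psi(s)=(s+1)/(s+\tau+1)$ on $I_0$, let $\psi(s)=\psi(4q-1-s)$ on $[2q,4q)$, and let $\psi=0$ elsewhere. This function has $4q$ nonzero increments, each of size at most $1/\tau$. Parseval's identity gives
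$$\sum_\zeta|\zeta-1|^2|\hat\psi_\zeta|^2\le2q/\tau^3.$$
We also have $\sum_{\zeta\ne1}|\zeta-1|^{-2}=(4\tau^2-1)/12$ and $|\hat\psi_1|\le2q/\tau$. By Cauchy–Schwarz,
$$\sum_\zeta|\hat\psi_\zeta|\le\frac{2q}\tau+\sqrt{\frac{2q}{3\tau}}<\frac18.$$
Multiplying $\psi$ by $\zeta^s$ permutes its Fourier coefficients. So by (18), the $I_0$ part of $w_\zeta$ has gauge at most $1/4$. Its $I_+$ part has gauge at most $16\tau^2/\Omega$, which is at most $1/4$ for large $q$. This proves the claim.

*Step 4: the schedule.* Write $\chi_\alpha=\sum_\beta\gamma_{\alpha\beta}M^\tau\chi_\beta$ with $\sum_\beta|\gamma_{\alpha\beta}|\le1/2$. Let $(\alpha_j)$ be a Markov chain, independent of the noise and of the controller's randomness, with transition probabilities at least $2|\gamma_{\alpha\beta}|$. Use mode $\alpha_j$ on $[j\tau,(j+1)\tau)$, and put $y_j=\chi_{\alpha_j}^*x_{(j+1)\tau}$.

Let $\mathcal F_j$ be generated by $\alpha_0,\dots,\alpha_{j-1}$ and the states up to time $j\tau$. For an online controller, the law of $\alpha_j$ given $\mathcal F_j$ is its transition law. By (3) and Jensen's inequality, for $j\ge1$,
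$$\mathbb E\big[|y_j|\,\big|\,\mathcal F_j\big]\ge\sum_\beta2|\gamma_{\alpha_{j-1}\beta}|\,\big|(M^\tau\chi_\beta)^*x_{j\tau}\big|\ge2|y_{j-1}|.$$
Since $\mathbb E|y_0|>0$, the second moment of the state, averaged over the schedule, is unbounded. Every realization has dwell time $\tau$, so the supremum in Definition 1 is infinite. ∎

## Appendix II. Supplementary Proofs

**Proof of Lemma 1.** (a) The first bound is immediate. For the second, write $(t+1)N^t=\sum_{s=0}^tN^sN^{t-s}$, then use $\|XY\|_*\le\|X\|_F\|Y\|_F$ and Cauchy–Schwarz.

(b) With $q=\lfloor2\nu\rfloor$, we have $\|N^q\|\le1/2$ and $\sum_{t<q}\|N^t\|\le\sqrt{q\nu}$. The full sum is at most $2\sqrt2\,\nu$. The Neumann series then bounds the resolvent.

(c) We may assume that $j$ lies between $1$ and the dimension, which is at most $\nu$. Let $q=\lfloor e\nu/j\rfloor\ge1$. Then $\|N^q\|_*\le j/e$, so $\|\wedge^jN^q\|\le e^{-j}$ by the AM–GM inequality. Hence $\|\wedge^jN^t\|\le\nu^{j/2}e^{-j\lfloor t/q\rfloor}$, and $\lfloor t/q\rfloor\ge jt/(e\nu)-1$. ∎

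**Proof of Lemma 2.** An eigenvector of $M$ in $V_i$ would give a nonzero polynomial of degree at most $\tau$ that annihilates $v_i$, contradicting independence. So $(A,B^i)$ is controllable by the Hautus test. The reachable space is unchanged when $\mathbb C$ is identified with $\mathbb R^2$.

The range of $N_i^*-M^*$ lies in $V_i^\perp$. Thus $K=\beta^{-1}U_i^*(N_i^*-M^*)$ satisfies $A+B^iK=N_i^*$ and $\|K\|\le2$. This gain costs at most $5\nu'$, or $10\nu'$ after passing from complex to real coordinates. Also $\|[A\;\,B^i]\|\le\sqrt2\,\beta$. Finally, unroll (1) and use $(M^jv_i)^*B^i=0$ for $j<\tau$ to obtain (3). ∎

**Proof of Lemma 3.** Part (a) follows from the expansion in principal minors, Hadamard's inequality and the multiplicativity of $\wedge^j$.

For (b), orthogonalize $1,z,\dots,z^{d-1}$ with respect to the form $|h|^2+\delta^{-2}|Wh|^2$, without normalizing. This gives $d$ monic polynomials whose squared norms multiply to $\mathcal D_\delta(W)$. Take the one with the smallest norm.

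For (c), the triangle inequality shows that the form for $W'$ is at most $(1+\|W'-W\|/\delta)^2$ times the form for $W$. Take determinants. ∎

**Proof of Corollary 1.** We may assume $H\ge\nu\vartheta$. Following the interpolation method of [11], move the parameters along the segment from $(A,B)$ to $(\hat A,\hat B)$, parametrized by $[0,1]$. Let $F_t=A+B_tK_t$. By optimality of $K_t$, differentiating (7) gives
$$\dot P_t=F_t^\top\dot P_{t+1}F_t+E_t+E_t^\top,\qquad E_t=(\dot A+\dot B_tK_t)^\top P_{t+1}F_t.$$
While all $P_t\preceq2HI$, (7) gives $\|I+K_t^\top K_t\|\le2H$ and $\|P_{t+1}F_t\|\le2H$. Thus $\|E_t\|\le4\varepsilon H^2$, and backward induction gives $\pm\dot P_t\preceq8\varepsilon H^2P_t$.

If $16\varepsilon H^2<1$, continuity shows that $P_t\preceq2HI$ along the whole segment. Differentiating the formula for $K_t$ then gives $\|\hat K_t-K_t\|\le H^C\varepsilon$, where hats mark the estimated model.

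Now apply $u_t=\hat K_tx_t$ to the true plant. Completing the square gives
$$\sum_{t<T}\mathbb Ec_t=x_0^\top P_0x_0+\sum_{t<T}\operatorname{Tr}P_{t+1}+\sum_{t<T}\mathbb E\big|(I+B_t^\top P_{t+1}B_t)^{1/2}(\hat K_t-K_t)x_t\big|^2.$$
The last sum is at most $\eta\sum_t\mathbb Ec_t$, where $\eta=H^C\varepsilon^2$. We have $\eta\le1/2$ when the exponent in the hypothesis on $\varepsilon$ is large enough. Hence
$$\sum_{t<T}\mathbb Ec_t\le2H|x_0|^2+(1+2\eta)\sum_{t<T}\operatorname{Tr}P_{t+1}.$$
Theorem 4(a) and $\operatorname{Tr}P_{t+1}\le\nu H$ complete the proof. ∎
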